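\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title[Critical Growth of Step Sizes]{The Critical Growth of Step Sizes for Strong Convergence of a Tikhonov Regularized Proximal Point Algorithm with Relative Errors in a Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space which attains its minimum. For $0<d<1$ and steps $\beta_k$ increasing to $+\infty$, the algorithm $x_{k+1}=\prox_{\beta_kf}(dx_k)$ of Bagy, Chbani and Riahi combines strong convergence to the minimum norm minimizer with the rate $\cO(1/\beta_k)$ for values and subgradients. We determine how fast the steps may grow when each proximal step is computed with a residual of norm at most $\sigma\|x_{k+1}-x_k\|$. In infinite dimension, with $\beta_k=\ell^k$ and $\ell>1$, strong convergence to that minimizer holds for all $f$ and all such residuals if and only if $\sigma<(1+d)/2$ and $\ell<\ell^*$. Here
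\[
\ell^*=1+\frac{4(1-d)}{3d-1-\sqrt{(1+d)^2-4\sigma^2}}
\]
if the denominator is positive, and $\ell^*=+\infty$ otherwise. At $\ell=\ell^*$ an explicit sequence converges weakly but not strongly. For $\ell>\ell^*$ the iterates can be unbounded, both rates can fail, and we find the exact worst-case exponents. For $\sigma<(1+d)/2$, the restriction on growth disappears in finite dimension, and also when each step size is repeated a number of times depending only on $d$ and $\sigma$. We obtain the corresponding threshold for the underlying continuous system as well.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $\cH$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We study the problem
\begin{equation*}\tag*{$(\mathcal P)$}
\min\{f(x):\ x\in\cH\}
\end{equation*}
under the standing assumption
\begin{equation*}\tag*{$(\mathbf H_f)$}
\left\{\begin{array}{ll}
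(i)& f:\cH\to\R\cup\{+\infty\}\text{ is proper, lower semicontinuous and convex},\\
(ii)& S:=\argmin f\neq\emptyset .
\end{array}\right.
\end{equation*}
We write $x^*$ for the element of $S$ of least norm. Our aim is to find the largest growth of the step sizes under which an inexact proximal method with Tikhonov regularization still converges strongly to $x^*$, with fast decay of values and subgradients.

The proximal point method of Martinet \cite{Mar} and Rockafellar \cite{Roc} converges weakly, and G\"uler \cite{Gul} showed that it need not converge strongly. A vanishing Tikhonov term restores strong convergence and selects $x^*$. For the steepest descent this goes back to Attouch and Cominetti \cite{AC}. Bagy, Chbani and Riahi \cite{BCR} combined this term with a time scaling. They considered, for $c>0$, the system
\begin{equation}\label{flow}
\dot x(t)+\beta(t)\nabla f(x(t))+cx(t)=0
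\end{equation}
and, for $0<d<1$, its implicit discretization
\begin{equation}\label{alg}
x_{k+1}=\prox_{\beta_kf}(dx_k).
\end{equation}
For \eqref{flow} they obtain $f(x(t))-\min f=\cO(1/\beta(t))$ under conditions which include $\dot\beta/\beta\le c-\mu$ with $\mu>0$ \cite[Theorem 2.1]{BCR}. The sequel \cite[Theorem 2]{BCR2} gives strong convergence and the rate $o(1/\beta(t))$ when also $\dot\beta/\beta\to0$. For \eqref{alg} they assume, with $\dot\beta_k=\beta_{k+1}-\beta_k$, that $\beta_{k+1}/\beta_k$ and $\dot\beta_{k+1}/\dot\beta_k$ have the same finite limit $\ell$. They prove the rate $\cO(1/\beta_k)$ for values and subgradients, and strong convergence when $\ell=1$ \cite[Theorem 5.3]{BCR}.

Faster growth of $\beta_k$ gives better rates, so one may ask how far these restrictions can be relaxed. For exact computations, strong convergence needs none of them. For \eqref{flow} this follows from \cite{CPS} after a change of time. For \eqref{alg} it follows from $\|x_{k+1}-y_k\|\le d\|x_k-y_k\|$, where $y_k=\prox_{\beta_kf}(dy_k)$ tends to $x^*$. However, a proximal step with large $\beta_k$ is almost as hard as $(\mathcal P)$ itself, and in general it can only be approximated. We therefore allow the relative error
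\begin{equation}\label{inexact}
x_{k+1}=\prox_{\beta_kf}(dx_k+e_k),\qquad \|e_k\|\le\sigma\|x_{k+1}-x_k\| .
\end{equation}
We show that a true limit on the growth can then appear, and we compute it. For $0\le\sigma<(1+d)/2$ put
\begin{equation}\label{lstar}
D=\sqrt{(1+d)^2-4\sigma^2},\qquad
\ell^*=\begin{cases}1+\dfrac{4(1-d)}{3d-1-D}&\text{if }D<3d-1,\\[2mm]+\infty&\text{otherwise.}\end{cases}
\end{equation}
For such $\sigma$, and for steps which are nondecreasing and tend to $+\infty$, we prove the following.
\begin{itemize}
\item If $\limsup\beta_{k+1}/\beta_k<\ell^*$, then $x_k\to x^*$ strongly. Values converge at the rate $o(1/\beta_k)$ and subgradients at the rate $\cO(1/\beta_k)$ (Theorem \ref{T:conv}).
\item If $\dim\cH=\infty$ and $\beta_{k+1}/\beta_k\ge\ell^*$ for large $k$, then strong convergence fails for some $f$ and some admissible residuals. For $\beta_k=\ell^k$ with $\ell>\ell^*$, the exact worst-case orders of iterates, values and subgradients are $\rho^k$, $\rho^{2k}/\beta_k$ and $\rho^k/\beta_k$. The number $\rho>1$ solves an explicit equation (Theorem \ref{T:sharp}).
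\item There is no restriction on growth if $\dim\cH<\infty$ (Theorem \ref{T:finite}), or if each step size is used $N(d,\sigma)$ times in a row (Proposition \ref{P:stair}).
\end{itemize}
The bound on $\sigma$ is necessary. If $\sigma\ge(1+d)/2$, then $x_k=(-1)^kx_0$ satisfies \eqref{inexact} with $f=0$.

One always has $\ell^*>1$, while $\ell^*\to1$ as $d\to1$ for each fixed $\sigma\in\,]0,1[$. So the hypothesis $\ell=1$ of \cite{BCR} can be improved for each $d$, but with relative errors it cannot be improved uniformly in $d$. For the system \eqref{flow} with relative error $\sigma\in\,]0,1[$, in infinite dimension, the critical value of $\dot\beta/\beta$ is $2c/(1-\sqrt{1-\sigma^2})$. We do not settle all sequences whose ratios approach $\ell^*$ from below or oscillate around it.

Relative errors with summable tolerances were introduced in \cite{Roc}. Solodov and Svaiter \cite{SS} allowed a constant tolerance by adding a projection step, which cannot be dropped for general monotone operators \cite{GIS}. Without such a step, constant tolerances are treated in finite dimension under the Kurdyka--\L ojasiewicz property in \cite{ABS}. For regularized proximal methods, strong convergence is known under vanishing absolute errors \cite{BM} and under square-summable relative errors \cite{TW}. More recently, \cite{LMT} computes approximate solutions under nonsummable absolute errors, and \cite{LX} proves minimum norm convergence for a saddle-point algorithm under a relative residual criterion. To our knowledge, a critical growth rate of the steps has not been identified in this literature.

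We add up convexity inequalities with suitable weights, and read the worst example from the case of equality. This is the idea of performance estimation \cite{DT}, which is applied to relative errors in \cite{BTB,VG}. Our energies are modifications of those in \cite{BCR}, and we pass from boundedness to strong convergence through weak cluster points, as in \cite{Xu}.

Section \ref{S:cont} treats the continuous system, where the computations are shorter, and Section \ref{S:contcases} applies the result to particular functions $\beta(t)$. The main results, on \eqref{inexact}, are in Section \ref{S:disc}. Sections \ref{S:cases} and \ref{S:ex} give particular step sizes and an explicit example. Auxiliary facts are collected in the Appendix.

\section{Critical growth for the continuous case}\label{S:cont}

Fix $c>0$ and $0<\sigma<1$, and put
\[
s=\sqrt{1-\sigma^2},\qquad \gamma^*=\frac{2c}{1-s}.
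\]
We assume
\begin{equation*}\tag*{$(\mathbf H_\beta)$}
\beta\text{ is positive, nondecreasing and }\mathcal C^1\text{ on }[t_0,+\infty[,\quad\text{and }\beta(t)\to+\infty,
\end{equation*}
and we write $\delta(t)=\dot\beta(t)/\beta(t)$. A \emph{$\sigma$-trajectory} is a curve $x\in W^{1,2}_{\rm loc}([t_0,+\infty[;\cH)$ which has a measurable selection $g(t)\in\partial f(x(t))$ such that
\begin{equation}\label{traj}
\|\dot x(t)+\beta(t)g(t)+cx(t)\|\le\sigma\|\dot x(t)\|\quad\text{for almost every }t .
\end{equation}
For a number $\beta>0$, let $y_\beta$ be the minimizer of $\beta f+\frac c2\|\cdot\|^2$, and define the nonnegative convex function
\[
G_\beta(x)=\beta\big(f(x)-f(y_\beta)\big)+c\ip{y_\beta}{x-y_\beta}.
\]
Its properties are listed in Lemma \ref{L:tik}. Along a trajectory we set
\[
y(t)=y_{\beta(t)},\qquad \xi=x-y,\qquad u=\beta g+cy,\qquad G(t)=G_{\beta(t)}(x(t)),
\]
and for a parameter $a>0$ we use the energy
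\[
E(t)=2(1-s)G(t)+(c+sa)\|\xi(t)\|^2 .
\]
Both theorems of this section rest on the following identity, obtained by expanding the squares:
\begin{multline}\label{idc}
\|u+\dot x+c\xi\|^2-\sigma^2\|\dot x\|^2=\|u+s\dot x-a\xi\|^2+2(1-s)\ip{u}{\dot x}\\
+2(c+a)\ip{u}{\xi}+2(c+sa)\ip{\xi}{\dot x}+(c^2-a^2)\|\xi\|^2 .
\end{multline}
Since $u+c\xi=\beta g+cx$, condition \eqref{traj} says that the left-hand side is nonpositive.

\begin{theorem}\label{T:c1}
Assume $(\mathbf H_f)$, $(\mathbf H_\beta)$ and $\limsup_{t\to+\infty}\delta(t)<\gamma^*$. Then every $\sigma$-trajectory converges strongly to $x^*$, and for some $\mu>0$
\begin{align}
f(x(t))-\min f&=o\big(1/\beta(t)\big),\label{cval}\\
\|x(t)-y(t)\|^2&=\cO\Big(e^{-\mu t}+\int_{t_0}^te^{-\mu(t-r)}\delta(r)^2\,dr\Big).\label{ctrack}
\end{align}
\end{theorem}

\begin{proof}
By Lemma \ref{L:tik}(i), $y$ is locally Lipschitz, and almost everywhere
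\[
\|\dot y\|^2\le\delta\ip{y}{\dot y},\qquad \|\dot y\|\le\delta\|x^*\| .
\]
In particular $\ip{y}{\dot y}\ge0$ and $\int\|\dot y\|^2\le\frac12\|x^*\|^2\sup\delta<+\infty$.

By \eqref{traj}, $g\in L^2_{\rm loc}$. The chain rule of Lemma \ref{L:tools}(iii), applied to $x$ and to $y$, shows that $G$ is locally absolutely continuous, with
\[
\dot G=\delta G+\ip{u}{\dot x}+c\ip{\dot y-\delta y}{\xi}.
\]
We combine this with \eqref{idc} and with $\ip{u}{\xi}\ge G$, and get
\begin{multline*}
\dot E\le-2\big[c+a-(1-s)\delta\big]G-(c^2-a^2)\|\xi\|^2\\
-2c(1-s)\delta\ip{y}{\xi}-2s(c+a)\ip{\dot y}{\xi}.
\end{multline*}
Choose $a\in\,]0,c[$ with $(1-s)\limsup\delta<c+a$, and put $\zeta=\max(0,-\ip{y}{\xi})$. There are $\mu,C>0$ such that, for almost every large $t$,
\begin{equation}\label{cE}
\dot E\le-2\mu E+C\delta\zeta+C\|\dot y\|\sqrt E .
\end{equation}
Since $\zeta\le\|x^*\|\|\xi\|$, Young's inequality gives $\dot E\le-\mu E+C'\delta^2$. This proves \eqref{ctrack} and shows that $E$ is bounded.

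Hence $x$ is bounded, and $f(x(t))\to\min f$ by Lemma \ref{L:tik}(iii). Lemma \ref{L:tik}(v) and $y(t)\to x^*$ give $\zeta(t)\to0$. Now \eqref{cE} yields $\dot E\le-\mu E+C''(\zeta+\|\dot y\|^2)$, where $\zeta\to0$ and $\|\dot y\|^2$ is integrable. Thus $E(t)\to0$. It follows that $x(t)\to x^*$, and \eqref{cval} follows from Lemma \ref{L:tik}(iii).
\end{proof}

Our examples are built in a separable space. They extend to any infinite-dimensional $\cH$ by composing $f$ with the orthogonal projection onto a separable subspace.

\begin{theorem}\label{T:c2}
Assume $(\mathbf H_\beta)$ and $\dim\cH=\infty$. Let $\gamma\ge\gamma^*$, and suppose that $\delta(t)\ge\gamma$ for all $t\ge t_0$.
\begin{itemize}
\item[\textbf{i)}] There are a Lipschitz convex function $f$ with $x^*=0$ and a $\sigma$-trajectory such that $e^{-\omega t}\|x(t)\|$ is a positive constant. Here $\omega=0$ if $\gamma=\gamma^*$, and $\omega>0$ if $\gamma>\gamma^*$.
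\item[\textbf{ii)}] If $\beta(t)=e^{\gamma t}$ with $\gamma>\gamma^*$, there is also an unbounded $\sigma$-trajectory for a convex function with Lipschitz gradient and $x^*=0$.
\end{itemize}
\end{theorem}

\begin{proof}
We may take $t_0=0$. By the intermediate value theorem there is $a\ge c$ such that
\begin{equation}\label{cpar}
\gamma=\frac{c+a}{1-s}+2\omega,\qquad\text{where}\quad\omega=\frac{a^2-c^2}{2(c+sa)} .
\end{equation}
Then $0\le\omega<a/s$, and $\omega=0$ exactly when $\gamma=\gamma^*$. Put $\nu=\gamma-\omega>0$.

\textbf{i)} Suppose first that $\beta(t)=e^{\gamma t}$. In $\cH=L^2(-1,+\infty)$, let $T_t$ be the isometric shift to the right by $t\geq 0$, and define
\begin{gather*}
f(z)=\int_{-1}^{\infty}e^{-\nu r}|z(r)|\,dr,\qquad g(t)(r)=e^{-\nu r}\mathbf 1_{r>t},\\
u(t)=e^{\gamma t}g(t)=e^{\omega t}T_tg(0),\qquad x(t)=\frac1s\int_t^\infty e^{-a(\tau-t)/s}u(\tau)\,d\tau .
\end{gather*}
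The last integral converges in $\cH$ because $\omega<a/s$. The curve $x$ is $\mathcal C^1$, and
\[
u+s\dot x-ax=0,\qquad x(t)=e^{\omega t}T_tx(0)\ne0 .
\]
The function $x(t)$ is nonnegative and vanishes on $]-1,t[$. Hence $\ip{g(t)}{x(t)}=f(x(t))$ and $g(t)\in\partial f(x(t))$. Moreover $f(x(t))=e^{(2\omega-\gamma)t}f(x(0))$.

Here $y=x^*=0$, so $\xi=x$ and $G=e^{\gamma t}f(x(t))$. We have
\[
\ip{u}{x}=G,\qquad\ip{u}{\dot x}=(2\omega-\gamma)G,\qquad\ip{x}{\dot x}=\omega\|x\|^2 .
\]
The right-hand side of \eqref{idc} therefore equals
\[
2G\big[(1-s)(2\omega-\gamma)+c+a\big]+\|x\|^2\big[2\omega(c+sa)+c^2-a^2\big],
\]
which is zero by \eqref{cpar}. So \eqref{traj} holds with equality.

For general $\beta$, the ratio $e^{\gamma t}/\beta(t)$ is nonincreasing, while $f(x(t))$ decreases strictly to $0$. Define $\psi(f(x(t)))=e^{\gamma t}/\beta(t)$, and extend $\psi$ by a constant beyond $f(x(0))$. Lemma \ref{L:tools}(i) gives a function $\tilde f$ with $u(t)/\beta(t)\in\partial\tilde f(x(t))$. The same curve $x$ is a $\sigma$-trajectory for $\tilde f$ and $\beta$.

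\textbf{ii)} Take the first example above for a tolerance $\sigma'<\sigma$ so close to $\sigma$ that $\gamma$ is still above its critical value. Note that $\|\dot x(t)\|=e^{\omega t}\|\dot x(0)\|$, which is positive because $\ip{u}{\dot x}\neq0$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $]-\infty,-\varepsilon]$ and to $1$ on $[0,+\infty[$, where $0<\varepsilon<1$. Then $\tilde g(t)(r)=e^{-\nu r}\chi(r-t)$ is again a subgradient at $x(t)$, and it is $\mathcal C^1$ in $t$. We have $e^{\gamma t}\|\tilde g(t)-g(t)\|=e^{\omega t}\|\tilde g(0)-g(0)\|$. So for small $\varepsilon$ the pair $(x,\tilde g)$ satisfies \eqref{traj} with a tolerance smaller than $\sigma$.

Put $\tilde x=x+\lambda\tilde g$. By Lemma \ref{L:tools}(ii), the Moreau envelope $f_\lambda$ satisfies $\nabla f_\lambda(\tilde x)=\tilde g$. Both $\tilde g$ and its derivative have norm $\cO(e^{-\nu t})$. Replacing $x$ by $\tilde x$ thus changes each side of \eqref{traj} by at most $C\lambda\|\dot x(t)\|$. For small $\lambda$, $\tilde x$ is an unbounded $\sigma$-trajectory for $f_\lambda$.
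\end{proof}

\section{Particular choices of $\beta(t)$}\label{S:contcases}

We apply Theorems \ref{T:c1} and \ref{T:c2} to the two families considered in \cite{BCR}, with $t_0>1$ and $0<\sigma<1$.

\subsection{The family $\beta(t)=t^m\ln^pt$}
Let $m,p\ge0$ be not both zero. Then $\delta(t)=\cO(1/t)$.

\begin{corollary}
Under $(\mathbf H_f)$, every $\sigma$-trajectory converges strongly to $x^*$, satisfies \eqref{cval}, and has $\|x(t)-y(t)\|^2=\cO(t^{-2})$.
\end{corollary}

\subsection{The family $\beta(t)=t^me^{\gamma t^r}$}
Let $m\ge0$, $\gamma>0$ and $0<r\le1$. Then $\delta(t)=m/t+\gamma rt^{r-1}$.

\begin{corollary}
Let $\dim\cH=\infty$. All $\sigma$-trajectories of all functions satisfying $(\mathbf H_f)$ converge strongly to $x^*$ if and only if $r<1$ or $\gamma<\gamma^*$. In that case \eqref{cval} holds.
\end{corollary}

We have $\gamma^*>2c$, and $\gamma^*\to2c$ as $\sigma\to1$. So the condition $\dot\beta/\beta\le c-\mu$ of \cite{BCR} can be relaxed to $\limsup\dot\beta/\beta\le2c$ for all $\sigma<1$ at once, and the constant $2c$ cannot be increased.

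The change of time $\tau=e^t$ gives a further consequence. For the system $0\in z'+\partial f(z)+\frac c\tau z$ with relative error $\sigma$, in infinite dimension, strong convergence to $x^*$ is guaranteed if and only if $c>\frac12(1-\sqrt{1-\sigma^2})$. Without errors, every $c>0$ suffices \cite{CPS}.

\section{Inexact implicit discretization for nonsmooth convex functions}\label{S:disc}

From now on $0<d<1$ and $c=1-d$. We assume
\begin{equation*}\tag*{$(\mathbf H_{\beta_k})$}
(\beta_k)_{k\ge0}\text{ is positive and nondecreasing, and }\beta_k\to+\infty .
\end{equation*}
A \emph{$\sigma$-sequence} is a sequence satisfying \eqref{inexact}. Equivalently, there are $g_{k+1}\in\partial f(x_{k+1})$ such that
\begin{equation}\label{seq}
e_k=x_{k+1}+\beta_kg_{k+1}-dx_k,\qquad\|e_k\|\le\sigma\|x_{k+1}-x_k\| .
\end{equation}
For $\sigma<1$, values and subgradients are controlled by the iterates:
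\begin{equation}\label{control}
\beta_k\|g_{k+1}\|\le2(\|x_k\|+\|x_{k+1}\|),\qquad f(x_{k+1})-\min f\le\ip{g_{k+1}}{x_{k+1}-x^*}.
\end{equation}
We use the notation
\begin{gather*}
y_k=y_{\beta_k},\qquad G_k=G_{\beta_k},\qquad \ell_k=\frac{\beta_k}{\beta_{k-1}},\qquad\delta_k=1-\frac1{\ell_k},\\
\sigma_1=\frac{1+d}2,\qquad\sigma_0=\begin{cases}\sigma_1&\text{if }d\le1/3,\\ \sqrt{2d(1-d)}&\text{if }d>1/3.\end{cases}
\end{gather*}
For $\sigma<\sigma_1$, the inequality $D\le3d-1$ is equivalent to $\sigma\ge\sigma_0$. The number $\ell^*$ of \eqref{lstar} is finite exactly when $\sigma_0<\sigma<\sigma_1$.

To real numbers $a,b$ we attach
\[
R=ab-d+\sigma^2,\qquad P=1-\sigma^2-b^2-R,\qquad Q=a^2+\sigma^2-d^2+R .
\]
We call $(a,b)$ \emph{admissible} if $R\ge0$, $P>0$, $Q\ge0$ and $0\le d-a<1-b$. The discrete energy of an admissible pair is
\[
E_k=2(1-b)G_{k-1}(x_k)+P\|x_k-y_{k-1}\|^2,\qquad k\ge1 .
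\]
The first of the next two lemmas estimates the energy over one step. The second chooses the pair $(a,b)$.

\begin{lemma}\label{L:step}
For all $a,b\in\R$ and $u,\xi,\xi'\in\cH$,
\begin{multline}\label{idd}
\|u+\xi'-d\xi\|^2-\sigma^2\|\xi'-\xi\|^2=\|u+b\xi'-a\xi\|^2+R\|\xi'+\xi\|^2\\
+2(1-b)\ip{u}{\xi'}-2(d-a)\ip{u}{\xi}+P\|\xi'\|^2-Q\|\xi\|^2 .
\end{multline}
If $(a,b)$ is admissible, every $\sigma$-sequence satisfies, for $k\ge1$,
\begin{equation}\label{step}
E_{k+1}\le2(d-a)G_k(x_k)+Q\|x_k-y_k\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The identity follows by expanding both sides. Apply it to $\xi=x_k-y_k$, $\xi'=x_{k+1}-y_k$ and $u=\beta_kg_{k+1}+cy_k$. Then $u+\xi'-d\xi=e_k$, so the left-hand side is nonpositive. By Lemma \ref{L:tik}(ii), $u\in\partial G_k(x_{k+1})$, whence
\[
\ip{u}{\xi'}\ge G_k(x_{k+1}),\qquad\ip{u}{\xi'-\xi}\ge G_k(x_{k+1})-G_k(x_k).
\]
Adding these with the nonnegative weights $(1-b)-(d-a)$ and $d-a$ gives
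\[
(1-b)\ip{u}{\xi'}-(d-a)\ip{u}{\xi}\ge(1-b)G_k(x_{k+1})-(d-a)G_k(x_k).
\]
Insert this in \eqref{idd} and drop the first two terms on the right.
\end{proof}

For $\sigma<\sigma_1$, and for $\rho\ge1$ or $\rho$ close to $1$, define
\begin{gather*}
A_\pm(\rho)=\sqrt{(\rho\pm d)^2-\sigma^2(\rho\pm1)^2},\\
a(\rho)=\frac{A_+(\rho)+A_-(\rho)}2,\qquad b(\rho)=\frac{A_+(\rho)-A_-(\rho)}{2\rho}.
\end{gather*}

\begin{lemma}\label{L:par}
Let $0<\sigma<\sigma_1$.
\begin{itemize}
\item[i)] If $d\ge1/3$, the pair $(d,1-\sigma^2/d)$ is admissible, and it has $Q<P$ when $\sigma<\sigma_0$. If $d<1/3$ and $\sigma^2\ge d+d^2$, the pair $(d,-d)$ is admissible and has $Q<P$.
\item[ii)] If $\sigma\ge\sigma_0$ and $1\le L<\ell^*$, there are $\theta<1$ and an admissible pair with $Q\le\theta P$ and $L(d-a)\le\theta(1-b)$.
\item[iii)] If $\sigma>\sigma_0$ and $\ell\ge\ell^*$, there is a unique $\rho=\rho(\ell)\ge1$ such that $a(\rho)<d$ and
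\begin{equation}\label{rho}
\ell\,\big(d-a(\rho)\big)=\rho^2\big(1-b(\rho)\big).
\end{equation}
The pair $(a(\rho),b(\rho))$ is admissible, with $R=0$, $Q=\rho^2P$ and $a>\rho|b|$. The function $\rho(\ell)$ is strictly increasing, and $\rho(\ell^*)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
i) For the first pair, $R=0$, $1-b=\sigma^2/d$, $Q=\sigma^2$ and $P=\sigma^2(2d-d^2-\sigma^2)/d^2$. We have $P>0$ because $2d-d^2-\sigma_1^2=(5d-1)(1-d)/4>0$. Also $Q<P$ if and only if $\sigma^2<2d(1-d)$. For the second pair, $R=\sigma^2-d-d^2\geq 0$, $Q=\sigma^2+R$ and $P-Q=D^2>0$.

For ii) and iii), let $\sigma\ge\sigma_0$. Each $A_\pm^2$ is a product of two increasing affine functions of $\rho$ which are positive at $\rho=1$. So $A_\pm$ and $a$ are positive, continuous and strictly increasing on some interval $I=\,]1-\varepsilon,+\infty[$, and $a(\rho)\to+\infty$. From $a\pm\rho b=A_\pm$ we get
\[
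a>\rho|b|,\qquad ab=d-\sigma^2,\qquad a^2+\rho^2b^2=\rho^2+d^2-\sigma^2(\rho^2+1).
\]
The last two relations say that $R=0$ and $Q=\rho^2P$.

At $\rho=1$ we have $a=(D+c)/2$ and $b=(D-c)/2$, so that
\[
Q=c(a+d)>0,\qquad d-a=\tfrac12(3d-1-D)\ge0,\qquad 1-b=d-a+2c .
\]
Thus $(1-b)/(d-a)=\ell^*$ at $\rho=1$, with the value $+\infty$ if $a=d$. The quantity $Q=a^2+\sigma^2-d^2$ increases with $\rho$. After reducing $\varepsilon$, we therefore have $Q>0$ and $a>|b|$ on $I$. Since $(1-b)-(d-a)=c+a-b>0$, the pair is admissible whenever $a(\rho)\le d$.

ii) At $\rho=1$ we have $L(d-a)<1-b$. Take $\rho<1$ close to $1$ and $\theta=\rho^2$.

iii) On the interval where $\rho\ge1$ and $a(\rho)<d$, equation \eqref{rho} reads
\[
\ell=\rho^2\Big(1+\frac{c+a-b}{d-a}\Big).
\]
Here $a-b=a-(d-\sigma^2)/a$ increases with $a$, because $a^2>|ab|=|d-\sigma^2|$. So the right-hand side increases strictly and continuously from $\ell^*$ to $+\infty$.
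\end{proof}

We can now prove convergence below the threshold.

\begin{theorem}\label{T:conv}
Assume $(\mathbf H_f)$, $(\mathbf H_{\beta_k})$ and $0\le\sigma<\sigma_1$. For each $L\in[1,\ell^*[$ there is an integer $N=N(d,\sigma,L)$ such that the following holds. Suppose that one of these conditions is satisfied:
\begin{itemize}
\item[(a)] $\sigma<\sigma_0$;
\item[(b)] $\limsup\ell_k<\ell^*$;
\item[(c)] for some $L\in[1,\ell^*[$, any two distinct large indices $k$ with $\ell_k>L$ differ by at least $N(d,\sigma,L)$.
\end{itemize}
Then for every $\sigma$-sequence:
\begin{itemize}
\item[\textbf{i)}] $x_k$ converges strongly to $x^*$;
\item[\textbf{ii)}] $f(x_{k+1})-\min f=o(1/\beta_k)$, and $\beta_kg_{k+1}\to-(1-d)x^*$ strongly;
\item[\textbf{iii)}] for some $\vartheta\in\,]0,1[$,
\[
\|x_k-y_k\|^2+\|x_{k+1}-x_k\|^2=\cO\Big(\vartheta^k+\sum_{j=1}^k\vartheta^{k-j}\delta_j^2\Big).
\]
\end{itemize}
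\end{theorem}

\begin{proof}
If $\sigma<\sigma_0$, we may increase $\sigma$ within $]0,\sigma_0[$ so that Lemma \ref{L:par}(i) applies. This uses $d+d^2<\sigma_1^2$ for $d<1/3$. We obtain a pair with $a=d$ and $\theta:=Q/P<1$. In this case we set $N=1$ and call every index \emph{regular}.

If $\sigma\ge\sigma_0$, then (b) is a special case of (c). We take the pair and the number $\theta$ of Lemma \ref{L:par}(ii), and call $k$ \emph{regular} if $\ell_k\le L$.

Put
\[
\eta_k=\|y_k-y_{k-1}\|,\qquad\zeta_k=\max\big(0,\ip{y_{k-1}}{y_k-x_k}\big).
\]
By Lemma \ref{L:tik}(i) and the definition of $E_k$,
\begin{equation}\label{small}
\eta_k\le\delta_k\|x^*\|,\qquad\|x_k-y_k\|\le\sqrt{E_k/P}+\eta_k,\qquad\zeta_k\le\|x^*\|\,\|x_k-y_k\| .
\end{equation}
Since $y_k-\ell_ky_{k-1}=(y_k-y_{k-1})-\ell_k\delta_ky_{k-1}$, Lemma \ref{L:tik}(iv) gives
\[
G_k(x_k)\le\ell_kG_{k-1}(x_k)+c\eta_k\|x_k-y_k\|+c\ell_k\delta_k\zeta_k .
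\]
We insert this in \eqref{step}, where the term $G_k(x_k)$ is absent if $a=d$. At every regular index we obtain
\begin{equation}\label{good}
E_{k+1}\le\theta E_k+C\big(\eta_k\sqrt{E_k}+\eta_k^2+\delta_k\zeta_k\big).
\end{equation}
By \eqref{small} and Young's inequality, with $\theta'=(1+\theta)/2$,
\begin{equation}\label{good2}
E_{k+1}\le\theta'E_k+C'\|x^*\|^2\delta_k^2 .
\end{equation}

Other indices occur only if $\sigma\ge\sigma_0$, and then $d>1/3$. For them we apply Lemma \ref{L:step} to the first pair of Lemma \ref{L:par}(i). It bounds both $G_k(x_{k+1})$ and $\|x_{k+1}-y_k\|^2$ by a constant times $\|x_k-y_k\|^2$, whatever the value of $\ell_k$. Hence
\begin{equation}\label{bad}
E_{k+1}\le K(E_k+\eta_k^2),
\end{equation}
where $K\ge1$ depends only on $d,\sigma,L$. Choose $N$ with $K\theta'^{\,N-1}<1$.

Assign the factor $\theta'$ to regular indices and the factor $K$ to the others. Any $N$ consecutive large indices include at most one that is not regular. So the product of $n$ consecutive factors is $\cO(\vartheta^n)$ for some $\vartheta<1$, uniformly in the starting index. Iterating \eqref{good2} and \eqref{bad} gives
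\[
E_k=\cO\Big(\vartheta^k+\sum_{j=1}^{k-1}\vartheta^{k-j}\delta_j^2\Big).
\]
With \eqref{small}, this proves \textbf{iii)}.

Since $\delta_j<1$, the sequences $(E_k)$ and $(x_k)$ are bounded. By \eqref{control}, $f(x_k)\to\min f$. Lemma \ref{L:tik}(v) and $y_k\to x^*$ then give $\zeta_k\to0$ and $\eta_k\to0$. So \eqref{good} and \eqref{bad} become $E_{k+1}\le\theta'E_k+o(1)$ and $E_{k+1}\le KE_k+o(1)$. The same iteration yields $E_k\to0$, which proves \textbf{i)}.

Finally $e_k\to0$, so $\beta_kg_{k+1}=dx_k-x_{k+1}+e_k\to-(1-d)x^*$. The second inequality in \eqref{control} completes \textbf{ii)}.
\end{proof}

The next theorem shows that $\ell^*$ cannot be increased, and describes what happens beyond it.

\begin{theorem}\label{T:sharp}
Assume $(\mathbf H_{\beta_k})$. Let $\sigma_0<\sigma<\sigma_1$ and $\ell\ge\ell^*$, and let $\rho=\rho(\ell)$ be given by \eqref{rho}.
\begin{itemize}
\item[\textbf{i)}] If $\ell>\ell^*$ and $\ell_k\le\ell$ for all $k$, then under $(\mathbf H_f)$ every $\sigma$-sequence satisfies
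\[
\|x_k\|=\cO(\rho^k),\quad f(x_{k+1})-\min f=\cO\Big(\frac{\rho^{2k}}{\beta_k}\Big),\quad\|g_{k+1}\|=\cO\Big(\frac{\rho^k}{\beta_k}\Big).
\]
\item[\textbf{ii)}] If $\dim\cH=\infty$ and $\beta_k=\ell^k$, there are a Lipschitz convex function $f$ with $x^*=0$, a $\sigma$-sequence and constants $C_1,C_2,C_3>0$ such that, for all $k$,
\begin{gather*}
\|x_k\|=C_1\rho^k,\qquad f(x_{k+1})-\min f=C_2\frac{\rho^{2k}}{\beta_k},\\
\dist\big(0,\partial f(x_{k+1})\big)\ge C_3\frac{\rho^k}{\beta_k}.
\end{gather*}
For $\ell=\ell^*$ this sequence converges to $x^*$ weakly but not strongly.
\item[\textbf{iii)}] If $\dim\cH=\infty$ and $\ell_k\ge\ell$ for large $k$, there are a Lipschitz convex function $f$ with $x^*=0$ and a $\sigma$-sequence with $\|x_k\|=C\rho^k>0$ for large $k$. If moreover $\ell>\ell^*$, there is an unbounded $\sigma$-sequence for a convex function with Lipschitz gradient and $x^*=0$.
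\end{itemize}
\end{theorem}

\begin{proof}
Let $(a,b)$ be the pair of Lemma \ref{L:par}(iii).

\textbf{i)} The derivation of \eqref{good} did not use $\theta<1$. It applies here at every index, with $\theta=\rho^2$ and $L=\ell$. Together with \eqref{small} it gives $\sqrt{E_{k+1}}\le\rho\sqrt{E_k}+C$. As $\rho>1$, we get $\|x_k\|=\cO(\rho^k)$. The other two bounds follow from \eqref{control}.

\textbf{ii)} We construct a sequence for which every inequality used in Lemma \ref{L:step} is an equality. Let $(h_j)_{j\ge0}$ be an orthonormal basis, and let $T$ be the isometry with $Th_j=h_{j+1}$. Put
\[
q=\frac{\rho^2}\ell=\frac{d-a}{1-b}\in\,]0,1[,\qquad\nu=\frac\rho\ell\in\,]0,1[ .
\]
For $k\ge0$ define
\[
g_{k+1}=\sum_{j\ge k}\nu^jh_j,\qquad u_k=\ell^kg_{k+1}=\rho^kT^kg_1,\qquad x_k=\frac1a\sum_{n\ge0}\Big(\frac ba\Big)^nu_{k+n}.
\]
The last series converges because $\rho|b|<a$. We have
\begin{equation}\label{self}
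u_k+bx_{k+1}-ax_k=0,\qquad x_k=\rho^kT^kx_0 .
\end{equation}
The objective function is
\[
f(z)=\sup_{i\ge0}|\ip{g_{i+1}}{z}| .
\]
It is convex and Lipschitz. It vanishes only at $0$, since $g_{i+1}-g_{i+2}=\nu^ih_i$.

To evaluate $f(x_k)$, put $t_i=\ip{g_{i+1}}{x_0}$ and $w=b\ell/a$. Then $|w|\nu^2=q|b|/a<1$, and
\[
t_i=\frac1{a(1-\nu^2)}\sum_{n\ge0}w^n\nu^{2\max(i,n)},\qquad t_0=\frac1{a(1-\nu^2)(1-w\nu^2)}>0 .
\]
We claim that $|t_i|\le t_0$. If $w\ge0$, this holds term by term. If $w<0$, summing the geometric series gives
\[
\frac{t_i}{t_0}=\kappa\,\nu^{2i}+(1-\kappa)(w\nu^2)^i,\qquad\text{where}\quad\kappa=\frac{1-w\nu^2}{1-w}\in\,]0,1[ .
\]
This is a convex combination of two numbers in $[-1,1]$, which proves the claim.

By \eqref{self}, $\ip{g_{i+1}}{x_k}=q^kt_{\max(i-k,0)}$. Hence
\[
f(x_k)=q^kt_0=\ip{g_{i+1}}{x_k}\qquad\text{for all }i\le k .
\]
In particular $\ip{g_{k+1}}{x_{k+1}}=f(x_{k+1})$. Since $\ip{g_{k+1}}{\cdot}\le f$, it follows that $g_{k+1}\in\partial f(x_{k+1})$.

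Now apply \eqref{idd} to $u=u_k$, $\xi=x_k$ and $\xi'=x_{k+1}$. By \eqref{self} and $R=0$,
\begin{multline*}
\|e_k\|^2-\sigma^2\|x_{k+1}-x_k\|^2\\
=2\ell^kq^kt_0\big[(1-b)q-(d-a)\big]+(\rho^2P-Q)\|x_k\|^2=0 .
\end{multline*}
So $(x_k)$ is a $\sigma$-sequence. It satisfies $\|x_k\|=\rho^k\|x_0\|$ and $\beta_kf(x_{k+1})=qt_0\rho^{2k}$. Every subgradient at $x_{k+1}$ has norm at least $f(x_{k+1})/\|x_{k+1}\|$, which gives the third estimate. If $\ell=\ell^*$, then $\rho=1$, and $x_k=T^kx_0$ tends weakly to $0$ with constant norm.

\textbf{iii)} For a continuous convex function, a $\sigma$-sequence defined for $k\ge k_0$ extends backwards by exact steps. Indeed, take $x_k=(x_{k+1}+\beta_kg)/d$ with any $g\in\partial f(x_{k+1})$. After a shift of indices we may therefore assume that $\ell_k\ge\ell$ for all $k\ge1$. Then $\ell^k/\beta_k$ is nonincreasing.

Keep the sequence and the function of \textbf{ii)}. Let $\psi=\ell^k/\beta_k$ on $]f(x_{k+2}),f(x_{k+1})]$ for $k\ge0$, and $\psi=1/\beta_0$ on $]f(x_1),+\infty[$. Lemma \ref{L:tools}(i) gives a function $\tilde f$ with
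\[
\tilde g_{k+1}:=u_k/\beta_k\in\partial\tilde f(x_{k+1}).
\]
The residuals are unchanged, so $(x_k)$ is a $\sigma$-sequence for $\tilde f$ and $(\beta_k)$.

If $\ell>\ell^*$, carry out this construction for a tolerance $\sigma'\in\,]\sigma_0,\sigma[$ whose threshold is still smaller than $\ell$, and let $\rho'>1$ be its exponent. For $k\ge1$ put $\tilde x_k=x_k+\lambda\tilde g_k$, so that $\nabla\tilde f_\lambda(\tilde x_k)=\tilde g_k$ by Lemma \ref{L:tools}(ii). We have $\|\tilde g_k\|=o(\rho'^{\,k})$ and $\|x_{k+1}-x_k\|=\rho'^{\,k}\|x_1-x_0\|>0$. Replacing $x_k$ by $\tilde x_k$ thus changes the residual and the increment by at most $C\lambda\|x_{k+1}-x_k\|$. For small $\lambda$, $(\tilde x_k)$ is an unbounded $\sigma$-sequence for $\tilde f_\lambda$.
\end{proof}

Infinite dimension is essential in these examples.

\begin{theorem}\label{T:finite}
Assume $(\mathbf H_f)$, $(\mathbf H_{\beta_k})$, $0\le\sigma<\sigma_1$ and $\dim\cH<\infty$. Then every $\sigma$-sequence satisfies conclusions \textbf{i)} and \textbf{ii)} of Theorem \ref{T:conv}.
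\end{theorem}

\begin{proof}
If $\|e\|\le\sigma\|v'-v\|$, then by expansion and the Cauchy--Schwarz inequality
\begin{equation}\label{el}
\ip{dv+e-v'}{v-v'}\ge\frac c2\big(\|v'\|^2-\|v\|^2\big)+(\sigma_1-\sigma)\|v'-v\|^2 .
\end{equation}
By \eqref{seq}, for every $z\in\cH$,
\begin{equation}\label{sub}
\ip{dx_k+e_k-x_{k+1}}{z-x_{k+1}}\le\beta_k\big(f(z)-f(x_{k+1})\big).
\end{equation}
Take $z=x_k$ and use \eqref{el}. Since $(\beta_k)$ is nondecreasing, we find that $f(x_k)+\frac c{2\beta_k}\|x_k\|^2$ is nonincreasing for $k\ge1$. So $(f(x_k))_{k\ge1}$ is bounded.

Suppose that $(x_k)$ is unbounded. Choose indices $k$ along which $\alpha_k:=\|x_{k+1}\|\to+\infty$ and $\alpha_k\ge\|x_k\|$. Along a further subsequence, $(x_k,x_{k+1},e_k)/\alpha_k$ tends to some $(v,v',e)$ with $\|v\|\le\|v'\|=1$ and $\|e\|\le\sigma\|v'-v\|$.

For each $t>0$, the points $x^*+\frac t{\alpha_k}(x_k-x^*)$ tend to $x^*+tv$, and by convexity their values tend to $\min f$. Hence $x^*+tv\in S$. Use \eqref{sub} with $z=x^*+\alpha_kv$ and with $z=x^*$, divide by $\alpha_k^2$, and pass to the limit:
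\[
\ip{dv+e-v'}{v-v'}\le0,\qquad\ip{dv+e-v'}{-v'}\le0 .
\]
By \eqref{el}, the first inequality forces $v=v'$ and $e=0$. The second then reads $c\le0$, a contradiction.

So $(x_k)$ is bounded. By \eqref{control}, its cluster points lie in $S$. Choose a subsequence along which $(x_k,x_{k+1},e_k)\to(v,v',e)$ with $\|v'\|=\limsup\|x_k\|$. By \eqref{sub}, $\ip{dv+e-v'}{z-v'}\le0$ for all $z\in S$. Taking $z=v$ and using \eqref{el}, we again find $v=v'$ and $e=0$. Then $\ip{v'}{z-v'}\ge0$ on $S$, which means that $v'=x^*$.

Every cluster point thus lies in $S$ and has norm at most $\|x^*\|$, so $x_k\to x^*$. Conclusion \textbf{ii)} follows as in Theorem \ref{T:conv}.
\end{proof}

\begin{remark}
For $\sigma<d$, these theorems also describe the exact variable metric method
\[
0\in dM_k(x_{k+1}-x_k)+\beta_k\partial f(x_{k+1})+(1-d)x_{k+1},
\]
where the operators $M_k$ are self-adjoint with $\|M_k-I\|\le\sigma/d$. Indeed, this is \eqref{seq} with $e_k=d(I-M_k)(x_{k+1}-x_k)$. Conversely, every residual allowed in \eqref{seq} has this form, with $I-M_k$ a multiple of a reflection.
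\end{remark}

\section{Application to particular step sizes}\label{S:cases}

In this section $0\le\sigma<(1+d)/2$. The formulas for $\beta_k$ in the first two subsections are meant for large $k$.

\subsection{The family $\beta_k=k^m\ln^pk$}
Let $m,p\ge0$ be not both zero. Then $\ell_k\to1<\ell^*$ and $\delta_k=\cO(1/k)$, so Theorem \ref{T:conv} gives the following.

\begin{proposition}
Under $(\mathbf H_f)$, every $\sigma$-sequence converges strongly to $x^*$, and
\begin{gather*}
f(x_k)-\min f=o\Big(\frac1{k^m\ln^pk}\Big),\qquad\dist(0,\partial f(x_k))=\cO\Big(\frac1{k^m\ln^pk}\Big),\\
\|x_k-y_k\|^2+\|x_{k+1}-x_k\|^2=\cO(k^{-2}).
\end{gather*}
\end{proposition}

\subsection{The family $\beta_k=k^me^{\gamma k^r}$}
Let $m\ge0$, $\gamma>0$ and $0<r\le1$. If $r<1$, then $\ell_k\to1$. If $r=1$, then $\ell_k\ge e^\gamma$ and $\ell_k\to e^\gamma$. Theorems \ref{T:conv} and \ref{T:sharp} therefore classify the whole family.

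\begin{proposition}
Let $\dim\cH=\infty$. All $\sigma$-sequences of all functions satisfying $(\mathbf H_f)$ converge strongly to $x^*$ if and only if $r<1$ or $e^\gamma<\ell^*$. In that case $f(x_k)-\min f=o(1/\beta_k)$ and $\dist(0,\partial f(x_k))=\cO(1/\beta_k)$.
\end{proposition}

\subsection{Repeated step sizes}
The obstruction comes from enlarging the step at every iteration. Condition (c) of Theorem \ref{T:conv}, with $L=1$, allows jumps of any size if they are separated.

\begin{proposition}\label{P:stair}
Let $N=N(d,\sigma,1)$, let $(B_n)$ be any positive nondecreasing sequence tending to $+\infty$, and put $\beta_k=B_{\lfloor k/N\rfloor}$. Under $(\mathbf H_f)$, every $\sigma$-sequence converges strongly to $x^*$, with $f(x_{k+1})-\min f=o(1/\beta_k)$ and $\|g_{k+1}\|=\cO(1/\beta_k)$.
\end{proposition}

So arbitrarily fast rates remain compatible with relative errors. When $\ell^*$ is finite and $\dim\cH=\infty$, guaranteeing them together with strong convergence requires giving up the hypothesis of \cite{BCR} that $\beta_{k+1}/\beta_k$ has a limit.

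\section{An explicit example}\label{S:ex}

Take $d=9/10$ and $\sigma^2=12/25$. Then $D=13/10$ and $\ell^*=2$, and at $\rho=1$ we have $a=7/10$ and $b=3/5$. Since $b\ge0$, the iterates of Theorem \ref{T:sharp}\,\textbf{ii)} have nonnegative coordinates, and a weighted sum of absolute values can serve as objective function. Let
\[
\beta_k=2^k,\qquad f(z)=\sum_{j\ge0}2^{-j}|\ip{z}{h_j}|,\qquad x_k=4\sum_{n\ge1}\Big[\Big(\frac67\Big)^n-\Big(\frac12\Big)^n\Big]h_{k+n-1}.
\]
Then $g_{k+1}=\sum_{j\ge k}2^{-j}h_j$ belongs to $\partial f(x_{k+1})$, and
\begin{align*}
x_{k+1}-x_k&=\sum_{n\ge0}\Big[\frac47\Big(\frac67\Big)^n-2\Big(\frac12\Big)^n\Big]h_{k+n},\\
e_k&=\sum_{n\ge0}\Big[\frac{32}{35}\Big(\frac67\Big)^n-\frac65\Big(\frac12\Big)^n\Big]h_{k+n}.
\end{align*}
Summing geometric series gives, for every $k$,
\[
\|x_{k+1}-x_k\|^2=\frac{100}{39},\qquad\|e_k\|^2=\frac{48}{39},\qquad\|x_k\|^2=\frac{1000}{39},\qquad f(x_k)=\frac{10}3\,2^{-k}.
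\]
So \eqref{seq} holds with equality. The values halve at each step, yet the iterates stay at a fixed distance from the unique minimizer $0$. Each step removes one coordinate, and the error moves mass to later coordinates, where $f$ is flatter. With the same $d$ and $\sigma$, every choice $\beta_k=\ell^k$ with $1<\ell<2$ gives strong convergence for every $f$ satisfying $(\mathbf H_f)$.

\section{Appendix}

\begin{lemma}\label{L:tik}
Assume $(\mathbf H_f)$. Let $c>0$ and $0<\beta\le\beta'$, and write $y=y_\beta$, $y'=y_{\beta'}$ and $\ell=\beta'/\beta$. Let $x\in\cH$ with $f(x)<+\infty$.
\begin{itemize}
\item[(i)] $\|y\|\le\|x^*\|$, and $y_\beta\to x^*$ strongly as $\beta\to+\infty$. Moreover
\[
\|y'-y\|^2\le(1-1/\ell)\ip{y'}{y'-y},\qquad\|y'-y\|\le(1-1/\ell)\|x^*\| .
\]
\item[(ii)] $G_\beta\ge0=G_\beta(y)$. If $g\in\partial f(x)$, then $u=\beta g+cy$ belongs to $\partial G_\beta(x)$, and $\ip{u}{x-y}\ge G_\beta(x)$.
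\item[(iii)] $\beta(f(x)-\min f)\le G_\beta(x)+c\|x^*\|\,\|x-x^*\|$.
\item[(iv)] $G_{\beta'}(x)\le\ell G_\beta(x)+c\ip{y'-\ell y}{x-y'}$.
\item[(v)] If $(z_n)$ is bounded and $f(z_n)\to\min f$, then $\limsup\ip{x^*}{x^*-z_n}\le0$.
\end{itemize}
\end{lemma}

\begin{proof}
The first sentence of (i) is classical; see \cite{BC,Bre}. We have $-cy/\beta\in\partial f(y)$ and $-cy'/\beta'\in\partial f(y')$. Monotonicity of $\partial f$ gives the rest of (i), as in \cite[Lemma 5.2]{BCR}. The subgradient inequality gives (ii).

For (iii), use $G_\beta(x^*)\ge0$ in the equality
\[
G_\beta(x)-G_\beta(x^*)=\beta(f(x)-\min f)+c\ip{y}{x-x^*}.
\]
For (iv), the difference $G_{\beta'}-\ell G_\beta$ is affine on the domain of $f$. Its gradient is $c(y'-\ell y)$, and its value at $y'$ is $-\ell G_\beta(y')\le0$. For (v), every weak cluster point $z$ of $(z_n)$ lies in $S$, and hence satisfies $\ip{x^*}{x^*-z}\le0$.
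\end{proof}

The last lemma recalls three standard tools of convex analysis.

\begin{lemma}\label{L:tools}
\begin{itemize}
\item[(i)] Let $f\ge0$ be convex and Lipschitz, and vanish exactly at $0$. Let $\psi:\,]0,+\infty[\,\to\,]0,+\infty[$ be bounded and nondecreasing. Then $\tilde f(z)=\int_0^{f(z)}\psi(r)\,dr$ has the same properties as $f$, and $\psi(f(x))g\in\partial\tilde f(x)$ whenever $x\ne0$ and $g\in\partial f(x)$.
\item[(ii)] Under $(\mathbf H_f)$, the Moreau envelope $f_\lambda=\min_z\{f(z)+\frac1{2\lambda}\|\cdot-z\|^2\}$, for $\lambda>0$, is convex. It has a Lipschitz gradient and the same minimizers as $f$, and $\nabla f_\lambda(x+\lambda g)=g$ whenever $g\in\partial f(x)$.
\item[(iii)] Under $(\mathbf H_f)$, let $x\in W^{1,2}(t_0,t_1;\cH)$ and $g\in L^2(t_0,t_1;\cH)$ with $g(t)\in\partial f(x(t))$ almost everywhere. Then $f\circ x$ is absolutely continuous, with derivative $\ip{g}{\dot x}$ almost everywhere.
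\end{itemize}
\end{lemma}

\begin{proof}
In (i), the primitive of $\psi$ is convex, strictly increasing and Lipschitz. Moreover
\[
\tilde f(z)-\tilde f(x)\ge\psi(f(x))\big(f(z)-f(x)\big)\ge\psi(f(x))\ip{g}{z-x}.
\]
For (ii) see \cite[Chapter 12]{BC}. Statement (iii) is \cite[Lemme 3.3]{Bre}.
\end{proof}

\end{document}
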